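# No choice of stepsizes accelerates the double forward-backward algorithm with vanishing inertia

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a sum of two convex functions by the double forward-backward algorithm, in which each stepsize is used for two consecutive steps and an inertial step follows. Several linesearches have been designed to speed up this algorithm. We prove that none can improve its worst-case rate when the inertial parameters are nonnegative and summable or, more generally, have upper limit below $10^{-6}$. Given any nonincreasing summable positive sequence, we construct two convex quadratics on a Hilbert space and a starting point such that, for every choice of positive stepsizes, the error stays above a multiple of that sequence. This matches the known upper bound. For condition number $\kappa$, order $\kappa\log(1/\varepsilon)$ iterations are necessary already in dimension $O(\log\log\kappa)$, with constants depending only on bounds for the inertial parameters. For quadratic problems without inertia, this order of the dimension is sharp. On the same problems, forward-backward steps that are not paired converge polynomially faster.

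**Keywords:** convex minimization problems; forward-backward methods; linesearches; inertial techniques; lower complexity bounds; invariant cones

**Mathematics Subject Classification:** 65K05, 90C25, 90C60

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. We consider the problem

$$\underset{x\in\mathcal H}{\text{minimize}}\quad \mathcal F(x):=f_1(x)+f_2(x),\tag{1.1}$$

where $f_1$ is convex and differentiable, and $f_2$ is proper, lower semi-continuous and convex. Its minimizers are the fixed points of $FB_\alpha:=\operatorname{prox}_{\alpha f_2}(I-\alpha\nabla f_1)$, $\alpha>0$. Iterating this operator gives the forward-backward algorithm.

**Method 1.** Let $x_1\in\operatorname{dom}f_2$. For $k\ge1$, choose $\alpha_k>0$ and set $x_{k+1}=FB_{\alpha_k}(x_k)$.

Bello Cruz and Nghia [3] chose $\alpha_k$ by a linesearch that needs no Lipschitz constant. Kankam et al. [9] proposed to take two steps with each stepsize and to test them together. Hanjing et al. [7] relaxed that test as follows.

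**Linesearch 1.** Given $x$, $\sigma,\delta>0$ and $\theta,\mu\in(0,1)$, return the first $\alpha\in\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ for which $z=FB_\alpha(x)$ and $y=FB_\alpha(z)$ satisfy

$$\alpha\big\{(1-\mu)\|\nabla f_1(y)-\nabla f_1(z)\|+\mu\|\nabla f_1(z)-\nabla f_1(x)\|\big\}\le\delta\big(\|y-z\|+\|z-x\|\big).$$

They also added an inertial step. With the stepsize rule left open, their algorithm is the following.

**Method 2.** Let $x_1=y_0\in\operatorname{dom}f_2$. For $k\ge1$, choose $\alpha_k>0$ and $\beta_k\ge0$, and set

$$z_k=FB_{\alpha_k}(x_k),\qquad y_k=FB_{\alpha_k}(z_k),\qquad x_{k+1}=P_{\operatorname{dom}f_2}\big(y_k+\beta_k(y_k-y_{k-1})\big).$$

For Linesearch 1 with suitable parameters and stepsizes bounded away from zero, weak convergence is proved in [7] when $\sum\beta_k<\infty$. The rate $O(1/k)$ is proved there when $\beta_k=0$. This is also the rate of a constant stepsize, so it is natural to ask how much a better linesearch could gain.

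There are good reasons to expect a gain. If $f_1$ is quadratic with condition number $\kappa$ and $f_2=0$, Young's Chebyshev stepsizes [16] need only $O(\sqrt\kappa\log(1/\varepsilon))$ iterations, even when each is used twice. Altschuler and Parrilo [1] obtained the rate $O(k^{-\log_2(1+\sqrt2)})\approx O(k^{-1.27})$ for gradient descent on smooth convex functions by stepsizes alone. Bok and Altschuler [4] extended it to Method 1.

Following Ma and Chen [11] and Ye and Liu [15], Jeong and Hong [8] showed that this exponent is optimal for predetermined stepsizes. Such lower bounds choose the function after the stepsizes. They therefore say nothing about linesearches, and adaptive stepsizes can indeed do better [17]. The classical bound for general first-order methods is only of order $k^{-2}$ [12].

In this paper we show that, for Method 2 with summable inertia, the possible gain is at most a constant factor. The problem is fixed first. The stepsizes may then be arbitrarily large and may be chosen with complete knowledge of the problem. Our results are as follows.

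- If $\limsup\beta_k<10^{-6}$, no stepsizes improve the order $\kappa\log(1/\varepsilon)$ on a suitable sum of two convex quadratics in dimension $O(\log\log\kappa)$ (Theorem 3.3). The constants depend only on bounds for $\{\beta_k\}$.
- For the same inertial parameters, the error on a suitable fixed problem is bounded below by a multiple of any prescribed nonincreasing summable sequence (Theorem 3.4). This is best possible.
- Without inertia, every strongly convex quadratic problem of dimension $d$ can be solved in $O(\kappa^{1-7^{-d-2}}\log(1/\varepsilon))$ iterations with suitable stepsizes (Theorem 3.5). Thus the dimension in the first result has the right order.

The lower bounds rest on two non-commuting quadratics for which all the operators $FB_\alpha^2$, $\alpha>0$, are nonnegative matrices in one common basis. Errors created by different steps then cannot cancel, and every sufficiently long double step increases the slowly converging coordinate.

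Invariant cones and concave homogeneous functionals are standard tools for bounding matrix products from below; see Guglielmi and Protasov [6]. That a proximal step can destabilize Chebyshev stepsizes was observed in [4]. Our upper bound adapts the use of spectral gaps by Oymak [13] and Kelner et al. [10].

Section 2 contains notation and tools. The main results are proved in Section 3. Section 4 applies them to linesearch methods and to regression problems.

## 2. Notations and tools

We write $|\cdot|$ for the standard Euclidean norm, $\preceq$ for the order of symmetric matrices, and $t_+=\max\{t,0\}$. Inequalities between vectors are entrywise. For Method 2 we put

$$E_k:=\min\{\mathcal F(x_k),\mathcal F(z_k),\mathcal F(y_k)\}-\min\mathcal F .$$

For $\kappa\ge1$, let $\mathcal Q(\kappa)$ be the class of problems (1.1) on finite-dimensional spaces with

$$f_i(x)=\tfrac12\langle A_ix,x\rangle,\qquad 0\preceq A_1\preceq I,\qquad A_2\succeq0,\qquad A_1+A_2\succeq\kappa^{-1}I .$$

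For these problems the minimizer is $0$, the minimum value is $0$, and the projection in Method 2 is the identity.

**Lemma 2.1.** *Let $Y\succ0$ and $0\preceq B\preceq I$ be symmetric $d\times d$ matrices. Equip $\mathbb R^d$ with the inner product $\xi^\top Y\xi'$, and let $f_1(\xi)=\frac12\xi^\top(I-B)\xi$ and $f_2(\xi)=\frac12\xi^\top B\xi$. Then $\mathcal F(\xi)=\frac12|\xi|^2$, and $FB_\alpha$ is the symmetric matrix*

$$M(\alpha)=I-\alpha(Y+\alpha B)^{-1}.\tag{2.1}$$

*The problem belongs to $\mathcal Q(\kappa)$ if and only if $I-B\preceq Y\preceq\kappa I$. Every problem in $\mathcal Q(\kappa)$ has this form in suitable coordinates. Replacing $Y$ by $\lambda Y$ replaces $M(\alpha)$ by $M(\alpha/\lambda)$.*

*Proof.* The point $\xi^+=FB_\alpha(\xi)$ is determined by $Y(\xi^+-\xi)=-\alpha(I-B)\xi-\alpha B\xi^+$. This gives (2.1) and the last assertion. The conditions $A_1\preceq I$ and $A_1+A_2\succeq\kappa^{-1}I$ become $I-B\preceq Y$ and $I\succeq\kappa^{-1}Y$. For a given problem in $\mathcal Q(\kappa)$, use the coordinates $\xi=(A_1+A_2)^{1/2}x$. $\square$

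Put $\beta_*=10^{-6}$. For an integer $m\ge0$, let $\mathcal I_m$ be the set of nonnegative sequences such that

$$\beta_k\le m\quad(k\le m),\qquad \beta_k\le\beta_*\quad(k>m).$$

Every nonnegative sequence with $\limsup\beta_k<\beta_*$, and in particular every summable one, belongs to some $\mathcal I_m$. We also put $\rho_m=\frac12(4m+1)^{-m}$.

The next lemma shows that such inertia preserves positivity.

**Lemma 2.2.** *Let $\{\beta_k\}\in\mathcal I_m$, and let $N_k$ be entrywise nonnegative square matrices. Suppose that all diagonal entries of $N_k$ are at least $4\beta_*$, that they are at least $1-\rho_m$ when $k\le m$, and that the first diagonal entry $n_k$ is at least $\frac12$. Let*

$$x_1=y_0\ge0,\qquad y_k=N_kx_k,\qquad x_{k+1}=y_k+\beta_k(y_k-y_{k-1}).$$

*Then $x_k\ge\frac12y_{k-1}\ge0$ for all $k\ge1$, and the first coordinate $u_k$ of $y_k$ satisfies*

$$u_k\ge u_0\exp\Big(-2m+\sum_{l=1}^k\big[(\ln n_l)_+-4(1-n_l)_+\big]\Big).\tag{2.2}$$

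*Proof.* Fix a coordinate, and let $\gamma_k$ be the smaller of $1$ and the corresponding diagonal entry of $N_k$. Define

$$d_1=0,\qquad d_{k+1}=\beta_k\Big(\frac1{\gamma_k(1-d_k)}-1\Big).$$

We first check by induction that $0\le d_k\le\frac12$. If $d_k\le\frac12\le\gamma_k$, then

$$d_{k+1}\le4\beta_k(d_k+1-\gamma_k).\tag{2.3}$$

For $k\le m$ this gives $d_{k+1}+\rho_m\le(4m+1)^k\rho_m\le\frac12$. For $k>m$ we have $d_{k+1}\le2\beta_*/\gamma_k\le\frac12$.

Next we prove, for all coordinates simultaneously, that $y_{k-1}\ge0$ and $x_k\ge(1-d_k)y_{k-1}$. This holds for $k=1$. If it holds for $k$, then $x_k\ge0$, so in each coordinate

$$y_k\ge\gamma_kx_k\ge\gamma_k(1-d_k)y_{k-1}\ge0 .$$

Hence $x_{k+1}=(1+\beta_k)y_k-\beta_ky_{k-1}\ge(1-d_{k+1})y_k$, which completes the induction.

For the first coordinate, (2.3) gives $d_{k+1}\le\frac12(d_k+(1-n_k)_+)$ when $k>m$. Also $d_1+\dots+d_{m+1}\le m/2$. Summing, we obtain

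$$\sum_{l\le k}d_l\le m+\sum_{l\le k}(1-n_l)_+ .$$

Now (2.2) follows from $u_k\ge n_k(1-d_k)u_{k-1}$ and from $\ln(1-t)\ge-2t$ on $[0,\frac12]$. $\square$

The following result is used only for comparison.

**Lemma 2.3** ([4, Theorem 1]). *Let $\nabla f_1$ be $L$-Lipschitz, let $x^*$ minimize $\mathcal F$, and let $k=2^j-1$. After $k$ steps of Method 1 with the silver stepsizes, the error in $\mathcal F$ is at most*

$$\frac{1+\sqrt2}{4\sqrt2}\,\frac{L\|x_1-x^*\|^2}{k^{\log_2(1+\sqrt2)}}.$$

## 3. Methods and complexity analysis

Our examples are orthogonal sums of three-dimensional problems, which we now define. Fix $\zeta\ge10^4$, and put $\eta=\zeta^{-1/2}$ and $\nu=\frac1{10}$. For $h\ge0$, let

$$r(h)=\frac{h(\zeta+2)-1}{\zeta(\zeta+h)},\qquad s(h)=1+\nu^2(h-1)+r(h).$$

Then

$$-\zeta^{-2}\le r(h)<1+\frac2\zeta,\qquad 0<r'(h)=\frac{(\zeta+1)^2}{\zeta(\zeta+h)^2}\le\frac2\zeta .\tag{3.1}$$

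The function $h+\sqrt{h^2+\nu^2(1-h)^2}-s(h)$ is negative at $0.49$ and positive at $0.5$. Hence there are $h_0\in(0.49,0.5)$ and $\chi\in(0.49,0.51)$ such that

$$\chi^2=h_0^2+\nu^2(1-h_0)^2,\qquad \chi+h_0=s(h_0).\tag{3.2}$$

We index rows and columns by $0,1,2$ and define

$$Y_\zeta=\begin{pmatrix}\zeta&\eta&0\\ \eta&1-\nu^2&\nu\\0&\nu&\chi\end{pmatrix},\qquad B_\zeta=\frac12\begin{pmatrix}1&-\eta&0\\-\eta&\eta^2+\nu^2&-\nu\\0&-\nu&1\end{pmatrix}.\tag{3.3}$$

The quadratic form of $2B_\zeta$ is $(\xi_0-\eta\xi_1)^2+(\xi_2-\nu\xi_1)^2$. Together with Gershgorin's theorem, this gives

$$0\preceq B_\zeta\preceq I,\qquad \tfrac13I\preceq Y_\zeta\preceq(\zeta+1)I.\tag{3.4}$$

Let $M(\alpha)$ be given by (2.1) for this pair. Let $N(\alpha)$ be the matrix of $M(\alpha)^2$ in the basis

$$v_0=(1,0,0)^\top,\qquad v_\pm=(0,1,\pm1)^\top/\sqrt2,$$

which is orthonormal for $|\cdot|$. We denote its first diagonal entry by $n(\alpha)$.

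The parameters are chosen so that each off-diagonal entry of $N(\alpha)$ is controlled by a product of two factors that change sign at the same stepsize. The third dimension keeps the diagonal away from zero, which is needed to withstand inertia.

**Lemma 3.1.** *For every $\alpha>0$, the following statements hold.*

(i) *All entries of $N(\alpha)$ are nonnegative.*

(ii) *We have $n(\alpha)\ge1-5\alpha/\zeta$, and $n(\alpha)\ge3$ if $\alpha\ge4\zeta^{3/4}$. In particular, $n(\alpha)\ge1-20\zeta^{-1/4}$.*

(iii) *The other two diagonal entries are at least $\max\{4\beta_*,1-6\alpha\}$. They are at least $1$ if $\alp\mathrm{a}\ge8$.*

*Proof.* Put $h=\alpha/2$. Then

$$Y_\zeta+\alpha B_\zeta=\begin{pmatrix}a&p&0\\p&b&q\\0&q&c\end{pmatrix},$$

where

$$a=\zeta+h,\quad b=1-\nu^2+h(\eta^2+\nu^2),\quad c=\chi+h,\quad p=\eta(1-h),\quad q=\nu(1-h).$$

We have $b-p^2/a=s$. The determinant is therefore $aD$, where

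$$D:=sc-q^2=(1+r)c+\nu^2(h-1)(1+\chi).$$

By (3.1) and $c\ge0.49$,

$$0.96\,c\le D\le2.1\,c,\qquad |q|\le c,\qquad p^2\le a^2/\zeta .\tag{3.5}$$

With $g=2h/(aD)$, Cramer's rule gives the entries of $M=M(\alpha)$:

$$\begin{aligned}M_{00}&=1-g(bc-q^2)=1-\frac{2h}a-\frac{2hcp^2}{a^2D},\\ M_{11}&=1-\frac{2hc}D,\qquad M_{22}=1-\frac{2hs}D,\\ M_{01}&=gpc,\qquad M_{02}=-gpq,\qquad M_{12}=gaq=\frac{2hq}{D}.\end{aligned}\tag{3.6}$$

(i) Let $S=M^2$. The off-diagonal entries of $N(\alpha)$ are $(S_{01}\pm S_{02})/\sqrt2$ and $(S_{11}-S_{22})/2$. So we must show that $|S_{02}|\le S_{01}$ and $S_{22}\le S_{11}$.

Since $(a-h)(b-h)=\zeta(1-\nu^2)(1-h)+h$, we obtain

$$\frac{aD}2(M_{00}+M_{11})=c\big[(a-h)(b-h)-h^2-p^2\big]-\zeta q^2=(1-h)\Theta,$$

where

$$\Theta=c\big[\zeta(1-\nu^2)+h+\eta^2(h-1)\big]+\zeta\nu^2(h-1)\ge0.98\,ac-0.01\,a\ge0.95\,ac .$$

Also $\nu^2ah(h-1)\ge-0.0025\,a\ge-0.02\,ac^2$. Consequently,

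$$\begin{aligned}S_{01}&=gp\big[c(M_{00}+M_{11})-gaq^2\big]\\&=\frac{2g\eta(1-h)^2}{aD}\big[c\Theta+\nu^2ah(h-1)\big]\ \ge\ 1.8\,g\eta(1-h)^2\frac{c^2}D .\end{aligned}\tag{3.7}$$

Similarly, (3.6) gives $S_{02}=gpq(1-\operatorname{tr}M)$ and

$$D(1-\operatorname{tr}M)=\Big(\frac{2h}a-2\Big)D+\frac{2hcp^2}{a^2}+2h(c+s).$$

This quantity is at least $-2D\ge-9c^2$. Since $0<s\le2.001+0.01h$ and $c^2\ge4\chi h\ge1.96h$, it is at most $5c^2$. Thus $|S_{02}|\le0.9\,g\eta(1-h)^2c^2/D$, and (3.7) yields $|S_{02}|\le S_{01}$.

For the second inequality, regard

$$\phi=c-s,\qquad \psi=h(c+s)-D=\chi\phi+h^2+q^2-\chi^2$$

as functions of $h$. Both vanish at $h_0$ by (3.2). By (3.1),

$$0.98\le\phi'\le1,\qquad \psi'=\chi\phi'+2h+2\nu^2(h-1)>0.\tag{3.8}$$

Hence $\phi\psi\ge0$ for all $h$. Since $M_{11}-M_{22}=-2h\phi/D$ and $M_{11}+M_{22}=-2\psi/D$, we conclude that

$$S_{11}-S_{22}=g^2p^2(c^2-q^2)+\frac{4h\phi\psi}{D^2}\ge0 .$$

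(ii) We have $n(\alpha)=M_{00}^2+M_{01}^2+M_{02}^2$. By (3.5) and (3.6), $1-M_{00}\le5h/\zeta$. Therefore $n(\alpha)\ge2M_{00}-1\ge1-5\alpha/\zeta$. For $h\ge1$,

$$|M_{01}|\ge\frac2{2.1}\cdot\frac{h(h-1)}{\sqrt\zeta\,(\zeta+h)}.$$

The right-hand side increases with $h$. At $h=2\zeta^{3/4}$ we have $h\le\zeta$ and $h-1\ge0.99h$, so it exceeds $1.8$. Hence $n(\alpha)\ge3$ for $\alpha\ge4\zeta^{3/4}$.

(iii) The two entries are $|Mv_\pm|^2$. By (2.1) and (3.4), $\|I-M\|\le3\alpha$, so they are at least $1-6\alpha$. Taking the components of $Mv_\pm$ along $v_\mp$ and $v_\pm$ gives

$$|Mv_\pm|\ge\frac{\max\{h|\phi|,\ |\psi\mp2hq|\}}{2.1\,c}.\tag{3.9}$$

We distinguish three cases.

- If $|h-h_0|\le0.02$, then $|\psi|\le1.55\cdot0.02$ by (3.8), while $2hq\ge0.049$ and $c\le1.03$.
- If $|h-h_0|>0.02$ and $h\ge\frac14$, then $|\phi|\ge0.98\cdot0.02$ and $h/c\ge0.32$.
- If $h<\frac14$, then $\psi\le h^2+q^2-\chi^2\le-0.16$, while $0\le2hq\le0.05$ and $c\le0.76$.

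In each case the right-hand side of (3.9) is at least $2\cdot10^{-3}$. Thus $|Mv_\pm|^2\ge4\beta_*$. Finally, if $h\ge4$, then $h/c\ge0.88$ and $\phi\ge3.4$, so $|Mv_\pm|\ge1$. $\square$

One such block penalizes stepsizes above $4\zeta^{3/4}$. To penalize all long steps, we combine several values of $\zeta$. Define

$$G_\zeta(\alpha)=\begin{cases}-20\alpha/\zeta,&0<\alpha<4\zeta^{3/4},\\ 1,&\alpha\ge4\zeta^{3/4}.\end{cases}$$

By Lemma 3.1(ii),

$$(\ln n(\alpha))_+-4(1-n(\alpha))_+\ge G_\zeta(\alpha).\tag{3.10}$$

**Lemma 3.2.** *Let $\zeta_*$ be so large that*

$$160\sum_{i\ge0}\zeta_*^{-(8/7)^i/7}\le1 .\tag{3.11}$$

*Let $\zeta_1>\dots>\zeta_J\ge\zeta_*$ satisfy $\zeta_{j+1}=\zeta_j^{7/8}$. Then there are positive numbers $\pi_1,\dots,\pi_J$ with sum $1$ such that*

$$\sum_{j=1}^J\pi_jG_{\zeta_j}(\alpha)\ge-\frac{160\,\zeta_J^{3/4}}{\zeta_1},\qquad\forall\alpha>0 .$$

*Proof.* Put $w_1=\zeta_1/20$ and $w_j=8\zeta_{j-1}^{3/4}=8\zeta_j^{6/7}$ for $j\ge2$. By (3.11), the negative terms of $\Sigma:=\sum_jw_jG_{\zeta_j}(\alpha)$ add up to at least

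$$-\alpha\Big(1+160\sum_{j\ge2}\zeta_j^{-1/7}\Big)\ge-2\alpha .$$

If $\alpha<4\zeta_J^{3/4}$, then $\Sigma\ge-8\zeta_J^{3/4}$. If $4\zeta_j^{3/4}\le\alpha<4\zeta_{j-1}^{3/4}$ for some $j\ge2$, then $\Sigma\ge w_j-2\alpha\ge0$. If $\alpha\ge4\zeta_1^{3/4}$, every term is positive. Since $\sum_jw_j\ge\zeta_1/20$, the numbers $\pi_j=w_j/\sum_lw_l$ have the required property. $\square$

We can now prove the main lower bound.

**Theorem 3.3.** *For each integer $m\ge0$ there are positive constants $\kappa_m,c_m,C_m$ with the following property. Let $\kappa\ge\kappa_m$ and let $n\ge1$ be an integer. Then there exist a problem in $\mathcal Q(\kappa)$ of dimension at most $3(m+1)n$, with $A_2\preceq I$, and a starting point $x_1\ne0$, such that Method 2 satisfies*

$$E_k\ge c_m\exp\big(-C_mk\,\kappa^{-1+(7/8)^n}\big)\,\mathcal F(x_1),\qquad\forall k\ge1,\tag{3.12}$$

*for every sequence of positive stepsizes and every $\{\beta_k\}\in\mathcal I_m$. In particular, for $n=\lceil8\ln\ln\kappa\rceil$,*

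$$E_k\ge c_m\exp(-3C_mk/\kappa)\,\mathcal F(x_1),\qquad\forall k\ge1.\tag{3.13}$$

*Proof.* Choose $\zeta_*\ge10^4$ satisfying (3.11) and $20\zeta_*^{-1/4}\le\rho_m$. Put

$$\lambda_i=3(48/\rho_m)^i\quad(0\le i\le m),\qquad \kappa_m=2\lambda_m\zeta_* .$$

Let $\zeta_1=\kappa/(2\lambda_m)$ and $\zeta_{j+1}=\zeta_j^{7/8}$. Let $J$ be the largest $j\le n$ with $\zeta_j\ge\zeta_*$. Either $J=n$ or $\zeta_J^{7/8}<\zeta_*$. In both cases,

$$\zeta_J^{3/4}\le\zeta_*\kappa^{(7/8)^n}.\tag{3.14}$$

Take the weights $\pi_j$ from Lemma 3.2. Our problem is the orthogonal sum, over $0\le i\le m$ and $1\le j\le J$, of the problems in Lemma 2.1 with

$$Y=\lambda_iY_{\zeta_j},\qquad B=B_{\zeta_j}.$$

By (3.4), $I\preceq Y\preceq\kappa I$ in every block. Hence the problem belongs to $\mathcal Q(\kappa)$ and $A_2\preceq I$. We start block $(i,j)$ at $\sqrt{\pi_j}\,v_0$, so that $\mathcal F(x_1)=(m+1)/2$.

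Now let $\{\alpha_k\}$ and $\{\beta_k\}\in\mathcal I_m$ be arbitrary. The $m+1$ open intervals $(\lambda_i\rho_m/6,\ 8\lambda_i)$ are disjoint. We may therefore fix an index $i$ whose interval contains none of $\alpha_1,\dots,\alpha_m$.

In block $(i,j)$, the $k$th double step has matrix $N_k=N(\alpha_k/\lambda_i)$, formed with $\zeta=\zeta_j$. By Lemma 3.1 and the choices of $\zeta_*$ and $i$, these matrices satisfy all hypotheses of Lemma 2.2. Let $u_k^{(j)}$ be the $v_0$-coordinate of $y_k$ in this block. From (2.2) and (3.10),

$$u_k^{(j)}\ge\sqrt{\pi_j}\,\exp\Big(-2m+\sum_{l=1}^kG_{\zeta_j}(\alpha_l/\lambda_i)\Big).$$

Jensen's inequality and Lemma 3.2 now give

$$\sum_{j=1}^J\big(u_k^{(j)}\big)^2\ge\exp\Big(-4m+2\sum_{l=1}^k\sum_{j=1}^J\pi_jG_{\zeta_j}(\alpha_l/\lambda_i)\Big)\ge\exp\Big(-4m-\frac{320\,k\,\zeta_J^{3/4}}{\zeta_1}\Big).\tag{3.15}$$

In each of these blocks, $x_k\ge\frac12y_{k-1}\ge0$, $y_k=N_kx_k$ and $|z_k|^2=x_k^\top N_kx_k$. The matrix $N_k$ is nonnegative and its first entry is at least $\frac12$. So each of $|x_k|^2,|z_k|^2,|y_k|^2$ is at least $(u_{k-1}^{(j)})^2/16$, and

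$$E_k\ge\frac1{32}\sum_{j=1}^J\big(u_{k-1}^{(j)}\big)^2 .$$

Together with (3.14) and (3.15), this proves (3.12) with

$$c_m=\frac{e^{-4m}}{16(m+1)},\qquad C_m=640\lambda_m\zeta_* .$$

If $n\ge8\ln\ln\kappa$, then $(7/8)^n\le1/\ln\kappa$, and (3.13) follows. $\square$

Since $\mathcal F(x_1)\ge\|x_1\|^2/(2\kappa)$, the choice $\kappa=\max\{k,\kappa_m\}$ in (3.13) gives a lower bound of order $\|x_1-x^*\|^2/k$ for each $k$. The next theorem uses one problem for all iterations and all admissible inertial sequences.

**Theorem 3.4.** *Let $\{\omega_k\}$ be positive, nonincreasing and summable. There exist convex quadratics $f_1,f_2$ on $\ell^2$ with $1$-Lipschitz gradients, whose sum has a unique minimizer, and a starting point $x_1$ with the following property. For every nonnegative sequence $\{\beta_k\}$ with $\limsup\beta_k<10^{-6}$, there is $c>0$ such that Method 2 satisfies*

$$E_k\ge c\,\omega_k,\qquad\forall k\ge1,$$

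*for every sequence of positive stepsizes. The constant $c$ depends only on an integer $m$ with $\{\beta_k\}\in\mathcal I_m$.*

*Proof.* For $m\ge0$ and $i\ge1$, take the problem in (3.13) with $\kappa=2^i\kappa_m$. The iteration is linear, so we may rescale its starting point to have squared norm $2^{i-m}\omega_{2^{i-1}}$. These numbers are summable over $(m,i)$ by Cauchy's condensation test.

The orthogonal sum of these problems is thus a problem on $\ell^2$ with a well-defined starting point. Both Hessians lie between $0$ and $I$, and $0$ is the only minimizer. Method 2 acts separately on each summand.

Let $\{\beta_k\}\in\mathcal I_m$. Given $k$, choose $i$ with $2^{i-1}\le k<2^i$. Keeping only the summand $(m,i)$, we get

$$E_k\ge c_me^{-3C_m}\,\frac{2^{i-m}\omega_{2^{i-1}}}{2\cdot2^i\kappa_m}\ge\frac{c_me^{-3C_m}}{2^{m+1}\kappa_m}\,\omega_k .\qquad\square$$

Both theorems are sharp. On $\mathcal Q(\kappa)$, the matrix $V:=Y+B$ satisfies $I\preceq V\preceq(\kappa+1)I$, and $M(1)=I-V^{-1}$. Hence the choice $\alpha_k=1$, $\beta_k=0$ gives

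$$\mathcal F(y_k)\le e^{-4k/(\kappa+1)}\mathcal F(x_1).\tag{3.16}$$

Moreover, for a Lipschitz gradient, Linesearch 1 with $\mu\le\frac12$, $\delta<\mu/8$ and $\beta_k=0$ produces nonincreasing and summable errors [7, Proposition 3.5 and the proof of Theorem 3.4]. So summability cannot be removed from Theorem 3.4.

We next show that the dimension in (3.13) must grow with $\kappa$. Consider a problem in $\mathcal Q(\kappa)$ of dimension $d$ with $\kappa^{7^{-d-1}}\ge8$. The $d+1$ intervals $(\tau,\tau^7)$, where $\tau=\kappa^{7^{-j}}$ and $1\le j\le d+1$, are disjoint. One of them therefore contains no eigenvalue of $V$.

**Method 3.** Choose such a $\tau$, and let $\ell=\lceil2\tau\ln\tau\rceil$. Run Method 2 with $\beta_k=0$ and the periodically repeated stepsizes

$$\underbrace{1,\dots,1}_{\ell},\ \tau^2,\ \underbrace{1,\dots,1}_{\ell}.$$

**Theorem 3.5.** *For every problem in $\mathcal Q(\kappa)$ of dimension $d$, there are stepsizes for Method 2 with $\beta_k=0$ having the following property. For every $x_1$ and $\varepsilon\in(0,1)$, we have $\mathcal F(y_k)\le\varepsilon\mathcal F(x_1)$ for some*

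$$k\le4\kappa^{1-7^{-d-2}}\big(1+\ln(1/\varepsilon)\big).$$

*Proof.* If $\kappa^{7^{-d-1}}<8$, this follows from (3.16). Otherwise we use Method 3. Put $\alpha=\tau^2$, $Z=(\alpha-1)B$ and

$$R:=I-M(\alpha)=\alpha(V+Z)^{-1}=\alpha\big[I-(V+Z)^{-1}Z\big]V^{-1}.$$

Then $\alpha(V+\alpha I)^{-1}\preceq R\preceq\alpha I$, and the matrix in square brackets has norm at most $\alpha$.

Write $\xi=\xi_s+\xi_f$, where $\xi_s$ and $\xi_f$ lie in the spectral subspaces of $V$ for $[\tau^7,\infty)$ and $[1,\tau]$, respectively. Let $Q=\xi_s^\top V^{-1}\xi_s$. Since $\tau\ge8$,

$$\xi_s^\top R\xi_s\ge\frac{\alpha Q}2,\qquad |R\xi_s|^2\le\alpha^4|V^{-1}\xi_s|^2\le\frac{\alpha^4}{\tau^7}Q\le\frac{\alpha Q}8 .$$

We have $M(\alpha)^2=I-(2I-R)R$, and both $M(\alpha)$ and $2I-R$ have norm at most $\alpha$. Using $\xi_s^\top\xi_f=0$ and $Q\ge|\xi_s|^2/(\kappa+1)$, we obtain

$$\begin{aligned}|M(\alpha)\xi|^2&\le|\xi_s|^2-\alpha Q+|R\xi_s|^2+2\alpha|R\xi_s||\xi_f|+\alpha^2|\xi_f|^2\\&\le|\xi_s|^2-\tfrac34\alpha Q+2\alpha^2|\xi_f|^2\\&\le\Big(1-\frac\alpha{2\kappa}\Big)|\xi_s|^2+2\alpha^2|\xi_f|^2 .\end{aligned}$$

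The matrix $M(1)^{2\ell}$ preserves both subspaces. It does not increase $|\xi_s|$, and it multiplies $|\xi_f|^2$ by at most $e^{-4\ell/\tau}\le\tau^{-8}$. Since $2\alpha^2\tau^{-8}\le\frac12\le1-\alpha/(2\kappa)$, the matrix $U=M(\alpha)M(1)^{2\ell}$ satisfies $\|U\|^2\le1-\alpha/(2\kappa)$.

One period of Method 3 applies $U^\top U$, so it multiplies $\mathcal F$ by at most $e^{-\alpha/\kappa}$. Its length is $2\ell+1\le4\tau^{3/2}$. The required accuracy is therefore reached within

$$4\tau^{3/2}\Big\lceil\frac\kappa\alpha\ln\frac1\varepsilon\Big\rceil\le\frac{4\kappa}{\sqrt\tau}\Big(1+\ln\frac1\varepsilon\Big)$$

iterations. Finally, $\sqrt\tau\ge\kappa^{7^{-d-2}}$. $\square$

**Remark 3.6.** The starting point in Theorem 3.3 is not exceptional. Adding any vector with small positive coordinates in the bases $v_0,v_+,v_-$ only changes the constant $c_m$. The lower bound therefore holds on a nonempty open set of starting points.

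## 4. Applications

### 4.1. Linesearch and cyclic stepsize methods

Theorems 3.3 and 3.4 make no assumption on how the stepsizes are found. They apply to the double forward-backward methods of [7, 9], even if the initial trial $\sigma$ in Linesearch 1 is replaced by an unbounded sequence. They also apply to exact minimization of $\mathcal F(FB_\alpha^2(x_k))$ over $\alpha$, and to every realization of a randomized rule.

They further cover Method 1 whenever each stepsize is kept for an even number of consecutive steps. This includes the direct proximal versions of the Cauchy–Barzilai–Borwein method [14] and of the cyclic Barzilai–Borwein method [5] with even cycle length.

**Example 4.1.** Take the problem of Theorem 3.4 with $\omega_k=1/(k\ln^2(k+1))$. On this one problem, from the same starting point, the errors are as follows.

| Algorithm | Stepsizes | Inertia | Error after $k$ iterations |
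|---|---|---|---|
| Method 2 | arbitrary | any summable $\beta_k\ge0$ | at least $c/(k\ln^2(k+1))$ |
| Method 1 | silver | none | $O(k^{-1.27})$ for $k=2^j-1$ |
| Method 2 | $\alpha_k=1$ | that of FISTA [2] | $O(k^{-2})$ |

The second row is Lemma 2.3. For the third, add the inequality of [2, Lemma 2.3] for the two steps and use $\mathcal F(y_k)\le\mathcal F(z_k)$. This gives

$$4\big(\mathcal F(y_k)-\mathcal F(p)\big)\le\|x_k-p\|^2-\|y_k-p\|^2,\qquad\forall p\in\mathcal H,$$

after which the proof of [2, Theorem 4.4] applies unchanged. Thus acceleration is recovered either by letting the two stepsizes differ or by letting $\beta_k$ tend to $1$.

**Remark 4.2.** The experiments in [7] use $\beta_k=k/(k+1)$ for all iterations actually performed, and a summable tail afterwards. Our constants depend on the length of such an initial phase, so our results are consistent with the speed-up reported there. They show that no linesearch can turn it into a better asymptotic worst-case rate.

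### 4.2. Regression problems

Consider weighted ridge regression,

$$f_1(x)=\tfrac12\|Hx-T\|_2^2,\qquad f_2(x)=\tfrac12\sum_{i=1}^d\lambda_ix_i^2,\qquad\lambda_i\ge0.\tag{4.1}$$

If $x^*$ is a solution, the error $x-x^*$ follows the iteration for $A_1=H^\top H$ and $A_2=\operatorname{diag}(\lambda_i)$. Conversely, every problem in $\mathcal Q(\kappa)$ arises in this way after $A_2$ is diagonalized.

Let $K_d(\kappa,\varepsilon)$ be the least integer with the following property. For each problem (4.1) with at most $d$ variables, $H^\top H\preceq I$ and $H^\top H+\operatorname{diag}(\lambda_i)\succeq\kappa^{-1}I$, and for each starting point, some stepsizes make Method 2 without inertia reduce the objective error by the factor $\varepsilon$ within $K_d(\kappa,\varepsilon)$ iterations.

**Corollary 4.3.** *There are absolute constants $c,C>0$ such that, for $d\ge3$, $\kappa\ge\kappa_0$ and $\varepsilon\le1/256$,*

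$$c\,\kappa^{1-(7/8)^{\lfloor d/3\rfloor}}\ln\frac1\varepsilon\ \le\ K_d(\kappa,\varepsilon)\ \le\ C\,\kappa^{1-7^{-d-2}}\ln\frac1\varepsilon .$$

*Proof.* For the lower bound, apply Theorem 3.3 with $m=0$ and $n=\lfloor d/3\rfloor$. Here $c_0=1/16$, so $\ln(c_0/\varepsilon)\ge\frac12\ln(1/\varepsilon)$. The upper bound is Theorem 3.5. $\square$

The optimal exponent of $\kappa$ is therefore $1-e^{-\Theta(d)}$. If $d\le\frac12\ln\ln\kappa$, the possible speed-up over (3.16) is unbounded as $\kappa\to\infty$. If $d\ge24\ln\ln\kappa+3$, it is bounded by an absolute constant.

## 5. Conclusions

We have determined the best worst-case rate that any stepsize rule can give the double forward-backward algorithm with summable or sufficiently small inertia. Up to a constant factor, it is the rate of a constant stepsize. Using each stepsize twice thus loses the polynomial acceleration available to the ordinary forward-backward algorithm. This happens already for two quadratics in dimension of order $\log\log\kappa$.

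Our constants, including $10^{-6}$, have not been optimized. The examples need a quadratic term $f_2$ whose Hessian does not commute with that of $f_1$, so they do not settle the subclasses with $f_2=0$ or $f_2=\lambda\|\cdot\|_1$. We also leave open the case of stepsizes repeated an odd number of times, at least three, and the case $10^{-6}\le\limsup\beta_k<1$.
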